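# A Pigeonhole Proof of the Generalization Bound for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning trains a representation to tell similar inputs from dissimilar ones while an attacker perturbs the data. Ghanooni et al. (2024) bounded its generalization error by an entropy integral of the feature class, which gives logarithmic dependence on the number of negative samples. Their proof transfers covers through four function classes and then invokes Dudley's theorem and a Rademacher generalization theorem. We give a short proof whose only external ingredient is McDiarmid's inequality. A cover of the features divides the loss vectors into small cells. By the pigeonhole principle, one cell retains almost all of the Rademacher complexity. Integrating this observation over the cell size proves the theorem, under the same assumptions and with smaller constants.

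## 1 Introduction

Contrastive learning builds a representation from unlabeled data by comparing an anchor with one positive sample and $K$ negative samples. In adversarial contrastive learning (ACL), the comparison is made after a worst-case perturbation of the anchor. Since $K$ is large in practice, a useful generalization bound has to grow slowly with it.

Ghanooni et al. (2024, Theorem 4.1) proved such a bound, and theirs is the only proof of that statement known to us. It makes four successive comparisons of covering numbers, which remove the maximum over perturbations, the loss, the inner product and the vector-valued output. It then quotes Dudley's entropy bound, which is proved by chaining and a maximal inequality, and a Rademacher generalization theorem, which is proved by symmetrization and McDiarmid's inequality.

Dudley's bound is designed for $\ell_2$-covers, but the theorem concerns $\ell_\infty$-covers. On a set of small $\ell_\infty$-diameter, a Rademacher supremum has small bounded differences after centering. As a result, McDiarmid's inequality, which the original proof already relies on, is enough for the whole argument.

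Our contributions are as follows:

- We replace the four comparisons by one estimate for two feature maps in the same cell. No cover of a loss class or of an intermediate class is constructed.
- We obtain the entropy integral from the pigeonhole principle and a scalar inequality. There are no chains of approximations, maximal inequalities or union bounds, and no sum has to be compared with an integral.
- We prove the full statement, with the constants $8$, $24$ and $\log(2/\delta)$ lowered to $3$, $17$ and $\log(1/\delta)$.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states two lemmas and the theorem. Section 5 recalls how the logarithm of $K$ arises. Section 6 contains the proofs, and Section 7 concludes.

## 2 Related work

**Contrastive Learning.** The statistical framework is due to Arora et al. (2019). Lei et al. (2023) used the $\ell_\infty$-Lipschitz property of the loss to move $K$ into the size of an enlarged sample. Hieu et al. (2024) treated deep networks by covering the features on an auxiliary set consisting of all inputs in the training tuples. Neither of these analyses involves an attacker.

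**Adversarial Contrastive Learning.** Zou & Liu (2023) gave Rademacher bounds for ACL. Logarithmic dependence on $K$ was obtained concurrently by Wen et al. (2024) and Ghanooni et al. (2024). The latter use the discretization of the perturbation set from Mustafa et al. (2022). Our Lemma 4.1 keeps this discretization and the Hölder estimate of Ghanooni et al., but applies them directly to pairs of feature maps.

**Entropy Integrals and Concentration.** Comparing successive scales is the idea behind the bound of Dudley (1967), whose truncated form appears in Srebro et al. (2010). We also compare scales, but follow only one number at each scale: the largest complexity of a small subset. Functionals of subsets are central in Talagrand (2014). Pathak & Zhivotovskiy (2026) use localized widths and convex analysis to recover Dudley's bound for the Gaussian width of convex sets without generic chaining.

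Inequalities like our Lemma 4.2 are known. Maurer et al. (2014) and Golowich et al. (2018) prove them by concentration and a union bound. Our proof instead locates a mean by exhibiting an event that is not too rare, a device familiar from random graphs (Frieze, 1990). The symmetrization step is standard (Bartlett & Mendelson, 2002), and we include its proof.

## 3 Problem Formulation

### 3.1 Contrastive Representation Learning

Let $\mathcal F$ be a nonempty class of feature maps $f:\mathcal X\to\mathbb R^d$. An example is a tuple $z=(x,x^+,x_1^-,\dots,x_K^-)$ consisting of an anchor, a positive sample and $K$ negative samples. The training set $S$ consists of $n$ independent copies of $z$,
$$z_i=(x_i,x_i^+,x_{i1}^-,\dots,x_{iK}^-),\qquad i\in[n]=\{1,\dots,n\}.$$
The distribution of $z$ is arbitrary, so the latent-class model of Arora et al. (2019) is included.

### 3.2 Adversarial Contrastive Representation Learning

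An attack is a map $A:\mathcal X\times\mathcal B\to\mathcal X$, where $\mathcal B$ is the set of perturbations. For a loss $\ell:\mathbb R^K\to\mathbb R_+$, put
$$\ell_f(z,\theta)=\ell\Big(\big\{f(A(x,\theta))^T\big(f(x^+)-f(x_k^-)\big)\big\}_{k=1}^K\Big),\qquad g_f(z)=\sup_{\theta\in\mathcal B}\ell_f(z,\theta).$$

**Definition 3.1** (Adversarial risks). The population and empirical risks of $f$ are
$$L^{\rm adv}_{\rm un}(f)=\mathbb E\,g_f(z),\qquad \hat L^{\rm adv}_{\rm un}(f)=\frac1n\sum_{i=1}^n g_f(z_i).$$

We work under the assumptions of Ghanooni et al. (2024). There are positive constants $R,B,\lambda_1,\lambda_2$ such that, for all $f\in\mathcal F$ and all examples $z$:

- **(A1)** $\|f(y)\|_1\le R$ for every clean or perturbed input $y$, and $0\le\ell_f(z,\theta)\le B$ for every $\theta\in\mathcal B$.
- **(A2)** The map $\theta\mapsto\ell_f(z,\theta)$ is $\lambda_1$-Lipschitz for the $\ell_\infty$-norm.
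- **(A3)** The loss $\ell$ is $\lambda_2$-Lipschitz for the $\ell_\infty$-norm.

As in that paper, suprema and integrands are taken to be measurable. Logarithms are natural.

## 4 Generalization Error Bounds

We first define the complexity measure that appears in the theorem.

**Definition 4.1** (Covering number). Let $\mathcal U$ be a class of real functions and $T$ a finite set. Then $\mathcal N_\infty(\eta,\mathcal U,T)$ is the least number of vectors in $\mathbb R^T$, called centers, such that each $u\in\mathcal U$ satisfies $\max_{t\in T}|u(t)-c_t|\le\eta$ for some center $c$.

For each $\epsilon>0$, let $\mathcal C_{\mathcal B}(\frac{\epsilon}{2\lambda_1})$ be a finite set of perturbations such that every $\theta\in\mathcal B$ is within $\ell_\infty$-distance $\frac{\epsilon}{2\lambda_1}$ of one of them. Collect the relevant inputs in
$$T_\epsilon=\Big\{A(x_i,\tilde\theta),\ x_i^+,\ x_{ik}^-\ :\ i\in[n],\ k\in[K],\ \tilde\theta\in\mathcal C_{\mathcal B}\big(\tfrac{\epsilon}{2\lambda_1}\big)\Big\},$$
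and set
$$\tilde{\mathcal F}=\{(y,j)\mapsto f_j(y):f\in\mathcal F\},\qquad S_{\tilde{\mathcal F}}=T_\epsilon\times[d],\qquad N(\epsilon)=\mathcal N_\infty\Big(\frac{\epsilon}{8R\lambda_2},\tilde{\mathcal F},S_{\tilde{\mathcal F}}\Big).$$
The set $S_{\tilde{\mathcal F}}$ depends on $\epsilon$, as it does in the original theorem.

**Definition 4.2** (Rademacher complexity). For a nonempty bounded set $W\subset\mathbb R^n$, let
$$\mathfrak R(W)=\mathbb E_\sigma\sup_{v\in W}\frac{\sigma^Tv}{n},$$
where $\sigma$ is uniform on $\{-1,1\}^n$.

The proof works with the set of loss vectors
$$V_S=\big\{(g_f(z_1),\dots,g_f(z_n)):f\in\mathcal F\big\}\subset[0,B]^n.$$
All diameters refer to the $\ell_\infty$-norm. The first lemma divides $V_S$ into small cells.

**Lemma 4.1.** Assume (A1)–(A3). For every $\epsilon>0$, the set $V_S$ is a union of at most $N(\epsilon)$ sets of diameter at most $2\epsilon$.

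The second lemma says that when a small set is divided into few pieces, one piece is nearly as complex as the whole.

**Lemma 4.2.** Let $W\subset\mathbb R^n$ have diameter at most $2r$, where $r>0$, and let $W$ be the union of nonempty sets $W_1,\dots,W_M$. Then
$$\mathfrak R(W)\le r\qquad\text{and}\qquad \mathfrak R(W)\le\max_{j\in[M]}\mathfrak R(W_j)+r\sqrt{\frac{8\log M}{n}}.$$

Together the lemmas bound the complexity lost in halving the diameter. Integrating this loss gives the main result.

**Theorem 4.1.** Assume (A1)–(A3) and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $f\in\mathcal F$ satisfies
$$L^{\rm adv}_{\rm un}(f)\le\hat L^{\rm adv}_{\rm un}(f)+3B\sqrt{\frac{\log(1/\delta)}{2n}}+\inf_{0<a\le B}\left(3a+\frac{17}{\sqrt n}\int_a^B\log^{\frac12}\mathcal N_\infty\Big(\frac{\epsilon}{8R\lambda_2},\tilde{\mathcal F},S_{\tilde{\mathcal F}}\Big)\,d\epsilon\right).$$

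**Remark.** Theorem 4.1 of Ghanooni et al. (2024) has the same data-dependent integrand, with $8a$, $24$ and $\log(2/\delta)$ in place of $3a$, $17$ and $\log(1/\delta)$. It therefore follows at once. Values $a>B$ leave the range of integration empty and do not affect the infimum.

**Remark.** The original argument bounds the $\ell_1$-norms of the centers, and for this it takes them to come from $\mathcal F$. Here the centers only label the cells, so they may be arbitrary. Requiring them to come from $\mathcal F$ can only increase $N(\epsilon)$, so the theorem holds under either convention. We also do not need $N(\epsilon)$ to be monotone, and the perturbation covers at different scales may be unrelated.

## 5 Applications

Because the integrand is unchanged, any covering estimate for linear or deep features can be inserted as before. We illustrate the dependence on $K$ with linear features, following Section 5.1 of Ghanooni et al. (2024). This section is not used in the proof of Theorem 4.1.

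Let $\mathcal F$ consist of maps $x\mapsto Ux$ with $U\in\mathbb R^{d\times D}$ of Frobenius norm at most $\Lambda$. Suppose that clean inputs satisfy $\|x\|_2\le\Psi$, and that $A(x,\theta)=x+\theta$ with $\mathcal B=[-\beta,\beta]^D$ and $\beta>0$. Put
$$\Psi'=\Psi+\sqrt D\beta,\qquad Q=8R\lambda_2\Lambda\Psi',\qquad m=nd\big(\lceil2\beta\lambda_1n/B\rceil^D+K+1\big),$$
and let $L_{\log}=\log\big(2\lceil4Qn/B+2\rceil m+1\big)$.

**Corollary 5.1.** Assume (A1)–(A3). With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$L^{\rm adv}_{\rm un}(f)\le\hat L^{\rm adv}_{\rm un}(f)+3B\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{3B}{n}+\frac{102\,Q\sqrt{L_{\log}}\,\log n}{\sqrt n}.$$

The number $K$ appears only inside the logarithm $L_{\log}$.

## 6 Proofs

### 6.1 Proofs of Results in Section 4

We use one external result.

**Lemma 6.1** (McDiarmid, 1989). Let $Y$ be a real function of $n$ independent random variables. Suppose that changing any one variable changes $Y$ by at most $c/n$, where $c>0$. Then, for all $t\ge0$,
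$$\mathbb P(Y-\mathbb EY\ge t)\le\exp(-2nt^2/c^2).$$

*Proof of Lemma 4.1.* Take a cover with $N(\epsilon)$ centers, and assign each $f\in\mathcal F$ to a center that covers it. If $f$ and $h$ share a center, then
$$\|f(y)-h(y)\|_\infty\le\eta:=\frac{\epsilon}{4R\lambda_2}\qquad\text{for all }y\in T_\epsilon.$$
Fix $i\in[n]$ and $\theta\in\mathcal B$. Choose $\tilde\theta\in\mathcal C_{\mathcal B}(\frac{\epsilon}{2\lambda_1})$ within distance $\frac{\epsilon}{2\lambda_1}$ of $\theta$. Write $y=A(x_i,\tilde\theta)$ and $\Delta_kf=f(x_i^+)-f(x_{ik}^-)$. By Hölder's inequality and (A1), for every $k$,
$$\big|f(y)^T\Delta_kf-h(y)^T\Delta_kh\big|\le\|f(y)-h(y)\|_\infty\|\Delta_kf\|_1+\|h(y)\|_1\|\Delta_kf-\Delta_kh\|_\infty\le4R\eta=\frac{\epsilon}{\lambda_2}.$$
By (A3), the losses $\ell_f(z_i,\tilde\theta)$ and $\ell_h(z_i,\tilde\theta)$ differ by at most $\epsilon$. By (A2), replacing $\tilde\theta$ with $\theta$ moves each of them by at most $\epsilon/2$. Hence $|\ell_f(z_i,\theta)-\ell_h(z_i,\theta)|\le2\epsilon$ for every $\theta$, and taking suprema gives $|g_f(z_i)-g_h(z_i)|\le2\epsilon$. ∎

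*Proof of Lemma 4.2.* Since $\mathbb E\sigma=0$, translation does not change $\mathfrak R$. Subtracting the midpoint of the range of each coordinate, we may assume $W\subset[-r,r]^n$. This gives $\mathfrak R(W)\le r$.

For every $\sigma$, the supremum of $\sigma^Tv$ over $W$ equals its supremum over one of the $M$ pieces. By the pigeonhole principle, there is a fixed $j$ for which
$$Y=\sup_{v\in W_j}\frac{\sigma^Tv}{n}-\sup_{v\in W}\frac{\sigma^Tv}{n}$$
vanishes with probability at least $1/M$. Its mean is $-t$, where $t=\mathfrak R(W)-\mathfrak R(W_j)\ge0$. Flipping one sign changes each supremum by at most $2r/n$. Lemma 6.1 with $c=4r$ therefore gives
$$\frac1M\le\mathbb P(Y-\mathbb EY\ge t)\le\exp\Big(-\frac{nt^2}{8r^2}\Big),$$
that is, $t\le r\sqrt{8\log M/n}$. ∎

*Proof of Theorem 4.1.* Fix $S$, and for $r>0$ define
$$w(r)=\sup\big\{\mathfrak R(W):\ \emptyset\ne W\subset V_S,\ \operatorname{diam}W\le2r\big\}.$$
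The function $w$ is nondecreasing, and it equals $\mathfrak R(V_S)$ for $r\ge B$. By Lemma 4.2, $w(r)\le r$.

Intersect any nonempty $W\subset V_S$ of diameter at most $4\epsilon$ with the cells of Lemma 4.1. Applying Lemma 4.2 with $r=2\epsilon$ to the nonempty intersections, and taking the supremum over $W$, yields
$$\frac{w(2\epsilon)-w(\epsilon)}{\epsilon}\le\sqrt{\frac{32\log N(\epsilon)}{n}}.$$
Integrate over $[a,B]$, where $0<a\le B$. The left side telescopes, as in Frullani's integral:
$$\int_a^B\frac{w(2\epsilon)-w(\epsilon)}{\epsilon}\,d\epsilon=\int_B^{2B}\frac{w(r)}{r}\,dr-\int_a^{2a}\frac{w(r)}{r}\,dr\ \ge\ \mathfrak R(V_S)\log2-a.$$
Since $2/\log2<3$ and $2\sqrt{32}/\log2<17$, we obtain, for every $S$ and every $a\in(0,B]$,
$$2\,\mathfrak R(V_S)\le3a+\frac{17}{\sqrt n}\int_a^B\sqrt{\log N(\epsilon)}\,d\epsilon.\tag{1}$$

It remains to compare $2\,\mathfrak R(V_S)$ with $\Phi(S)=\sup_f\big(L^{\rm adv}_{\rm un}(f)-\hat L^{\rm adv}_{\rm un}(f)\big)$. Let $(z_1',\dots,z_n')$ be an independent copy of $S$. Then
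$$\mathbb E\,\Phi(S)\le\mathbb E\sup_f\frac1n\sum_{i=1}^n\big(g_f(z_i')-g_f(z_i)\big)=\mathbb E\sup_f\frac1n\sum_{i=1}^n\sigma_i\big(g_f(z_i')-g_f(z_i)\big)\le2\,\mathbb E\,\mathfrak R(V_S).$$
The first step is Jensen's inequality. The second holds because exchanging $z_i$ and $z_i'$ preserves the joint law, and the third splits the supremum.

Thus $\Phi(S)-2\,\mathfrak R(V_S)$ has mean at most zero. Replacing one example changes each of $\Phi(S)$ and $\mathfrak R(V_S)$ by at most $B/n$. By Lemma 6.1 with $c=3B$, with probability at least $1-\delta$,
$$\Phi(S)\le2\,\mathfrak R(V_S)+3B\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Insert (1) and take the infimum over $a$. ∎

### 6.2 Proofs of Results in Section 5

**Lemma 6.2** (Zhang, 2002). Let $\mathcal L=\{u\mapsto\langle v,u\rangle:\|v\|_2\le\Lambda\}$, and let $T$ consist of at most $m$ points of Euclidean norm at most $\Psi'$. For every $\eta>0$,
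$$\log\mathcal N_\infty(\eta,\mathcal L,T)\le\frac{36\Lambda^2\Psi'^2}{\eta^2}\log\big(2\lceil4\Lambda\Psi'/\eta+2\rceil m+1\big).$$

*Proof of Corollary 5.1.* Let $\epsilon\ge B/n$. A regular grid with $\lceil2\beta\lambda_1/\epsilon\rceil^D$ points covers $\mathcal B$ to accuracy $\frac{\epsilon}{2\lambda_1}$, so $|S_{\tilde{\mathcal F}}|\le m$. For $y\in T_\epsilon$ we have $f_j(y)=\langle U,e_jy^T\rangle$, and $e_jy^T$ has Frobenius norm at most $\Psi'$. Lemma 6.2 with $\eta=\epsilon/(8R\lambda_2)$ gives $\sqrt{\log N(\epsilon)}\le6Q\sqrt{L_{\log}}/\epsilon$. Apply Theorem 4.1 with $a=B/n$. ∎

## 7 Conclusion

The generalization bound of Ghanooni et al. (2024) follows, with smaller constants, from a pairwise estimate, the pigeonhole principle, symmetrization and McDiarmid's inequality. The simplification comes from keeping the $\ell_\infty$-geometry throughout the proof, where the original passes to $\ell_2$ in order to apply Dudley's theorem. Contrastive learning enters only in Lemma 4.1, so the rest of the argument applies to any bounded loss class that can be divided into cells of small $\ell_\infty$-diameter on the sample.

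## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. arXiv:1902.09229, 2019.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81:171–175, 1990.

N. Ghanooni, W. Mustafa, Y. Lei, A. W. Lin, and M. Kloft. Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *Transactions on Machine Learning Research*, 2024.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *Conference on Learning Theory*, 2018. Full version: arXiv:1712.06541.

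N. M. Hieu, A. Ledent, Y. Lei, and C. Y. Ku. Generalization analysis for deep contrastive representation learning. arXiv:2412.12014, 2024.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. In *International Conference on Machine Learning*, pp. 19200–19227, 2023.

A. Maurer, M. Pontil, and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *Conference on Learning Theory*, 2014. arXiv:1402.1864.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. In *International Conference on Machine Learning*, pp. 16174–16196, 2022.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

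N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 23, 2010.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. In *International Joint Conference on Artificial Intelligence*, pp. 5190–5198, 2024.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *Journal of Machine Learning Research*, 24(114):1–54, 2023.
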